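# Sharp Rates of Information Loss for Local Z-Estimators with Parameter-Free *k*-Point Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stochastic local Z-estimator draws a random neighborhood of each observation and evaluates the unnormalized model only there. We ask how much Fisher information must be lost when neighborhoods have at most $k$ points and one rule for drawing them has to serve all parameter values. For one-parameter exponential families on finite sample spaces, the worst-case relative loss has exact order $1/k$. The upper bound is uniform in the sample space, the base measure, the sufficient statistic and the parameter. Thus the rate of ranking noise-contrastive estimation with noise from the true distribution is attainable without knowing the parameter. For the larger class of models with monotone likelihood ratio, the exact order is $k^{-2/3}$.

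**Keywords:** Z-estimator; stochastic localization; minimax efficiency; exponential family; monotone likelihood ratio

## 1. Introduction

Pseudo-likelihood [1] and composite likelihood [2] avoid the normalization constant by comparing each observation with a few other points. Kanamori [3] described such methods through a random neighborhood $e$ of the observation $x$, drawn from a conditional probability $q(e|x)$ that is free of the parameter. He obtained the efficiency bound for a given $q$ and showed that it improves when neighborhoods are enlarged in a compatible way.

That theorem gives no rate of improvement. It does not even say whether some fixed neighborhood size can retain 99% of the information at all parameter values. As the parameter varies, the model may pass through arbitrarily many nearly singular distributions, and the information may be carried by very rare points. Known rates for contrastive estimators [4,5] either have model-dependent constants or use noise drawn from the true distribution.

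We determine the rate for a scalar parameter. For a given model, consider the smallest fraction of Fisher information that a single $q$ with $|e|\le k$ can lose, measured at its worst parameter value. Let $\mathcal L_{\exp}(k)$ be the supremum of this quantity over one-parameter exponential families, and $\mathcal L_{\rm mlr}(k)$ the supremum over models with monotone likelihood ratio. We prove that, for an absolute constant $C$,

$$\frac{3}{k+2}\le \mathcal L_{\exp}(k)\le\frac Ck,\qquad\quad \frac{1}{100\,k^{2/3}}\le\mathcal L_{\rm mlr}(k)\le\frac{C}{k^{2/3}}.$$

For instance, for every energy function on every finite set, one system of neighborhoods of size $O(1/\varepsilon)$ estimates the inverse temperature with efficiency at least $1-\varepsilon$ at all temperatures.

Section 2 formulates the problem, and Section 3 introduces a coordinate in which all members of a model are uniformly localized. Section 4 constructs the neighborhood systems. Section 5 proves the lower bounds and discusses earlier work, and Section 6 concludes. One estimate is proved in the Appendix.

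## 2. Preliminaries

The sample space $\mathcal X$ is finite. The model $p_\theta(x)>0$ has score $u_\theta=\partial_\theta\log p_\theta$ and Fisher information $\sigma_\theta^2=\mathbb V_\theta[u_\theta]>0$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Positive and negative parts are $a^+$ and $a^-$, and $0/0=0$.

### 2.1. Designs and Information Loss

A *$k$-point design* is a conditional probability $q(e|x)$ on subsets of $\mathcal X$ that vanishes unless $x\in e$ and $|e|\le k$. It may depend on the model, but not on $\theta$.

A stochastic local Z-estimator solves $\sum_i f_\theta(x_i,e_i)=0$, where $\mathbb E_{\theta,q}[f_\theta|e]=0$. By Theorem 1 of [3], its asymptotic variance is at least $1/G_\theta^I$, where

$$G^I_\theta=\mathbb E_{\theta,q}\big[\mathbb V[u_\theta|e]\big]=\min_f\mathbb E_{\theta,q}\big[(u_\theta(x)-f(e))^2\big].$$

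The bound is attained by the score of $p(x|e)\propto p_\theta(x)q(e|x)$, which involves no normalization constant. The *information loss* is $1-G_\theta^I/\sigma_\theta^2=\lambda(p_\theta,u_\theta;q)$, where, for $u$ with mean zero under $p$,

$$\lambda(p,u;q)=\frac1{\mathbb V_p[u]}\sum_e\frac{\big(\sum_xp(x)u(x)q(e|x)\big)^2}{\sum_xp(x)q(e|x)}.\tag{1}$$

Rescaling $u$ does not change $\lambda$.

**Lemma 1.** *(a) Let $w_\omega:\mathcal X\to[0,\infty)$ be functions, each supported on at most $k$ points, with $\int w_\omega(x)\,dP(\omega)=1$ for all $x$ and some measure $P$. Then there is a $k$-point design $q$ such that, for all $p$ and $u$,*

$$\mathbb V_p[u]\,\lambda(p,u;q)\le\int\frac{\big(\sum_xp(x)u(x)w_\omega(x)\big)^2}{\sum_xp(x)w_\omega(x)}\,dP(\omega).\tag{2}$$

*(b) If $p_n\to p$ and $\sqrt{p_n}\,u_n\to\sqrt p\,u\neq0$, then $\lambda(p_n,u_n;q)\to\lambda(p,u;q)$ uniformly in $q$. Here $p$ may have zeros.*

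**Proof.** For (a), set $q(e|x)=\int\mathbf 1[\operatorname{supp}w_\omega=e]\,w_\omega(x)\,dP$ and apply the Cauchy–Schwarz inequality to each term of (1).

For (b), designs form a compact set, so it suffices to prove convergence along any $q_n\to q$. Terms of (1) with a positive limiting denominator converge. Every other term is at most $\sum_xp_n(x)u_n(x)^2q_n(e|x)$, which tends to zero. □

### 2.2. Two Classes of Models

A *monotone likelihood ratio (MLR) model* has a totally ordered sample space and is continuously differentiable in $\theta$ on an open interval, with $u_\theta(x)$ non-decreasing in $x$. Then $p_\tau/p_\theta$ is non-decreasing for $\tau>\theta$.

A *one-parameter exponential family* is $p_\theta(x)=h(x)\exp(\theta t(x))/Z_\theta$, $\theta\in\mathbb R$, with $h>0$ and $t$ non-constant. Its score is $t-\mu_\theta$, where $\mu_\theta=\mathbb E_\theta[t]$. It is an MLR model when $\mathcal X$ is ordered by $t$.

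We define $\mathcal L_{\rm mlr}(k)$ and $\mathcal L_{\exp}(k)$ as the suprema, over the respective classes and over all finite $\mathcal X$, of

$$\inf_{q:\ k\text{-point design}}\ \sup_\theta\ \lambda(p_\theta,u_\theta;q).$$

**Example 1** (Independent noise)**.** Let $e$ consist of $x$ and $k-1$ independent draws from a distribution $\pi$. If $\pi=p_\theta$, then $\mathbb E[u_\theta|e]$ is a conditional expectation of the average of $k$ independent scores. The loss at this $\theta$ is therefore at most $1/k$.

However, no $\pi$ works uniformly. Take $\mathcal X=\{1,\dots,2n\}$, $h(x)=\exp(-Mx^2)$ and $t(x)=x$. As $M\to\infty$, the distribution at $\theta=M(4j-1)$ becomes uniform on $\{2j-1,2j\}$. One such pair has $\pi$-mass at most $1/n$, and there the loss is at least $1-(k-1)/n-o(1)$.

**Example 2** (Two parameters)**.** The restriction to a scalar parameter is necessary. On $\{0,\dots,n\}$, let $t(0)=0\in\mathbb R^2$ and let $t(1),\dots,t(n)$ be distinct unit vectors. Put $h(0)=\exp M$ and $h(j)=1$ otherwise. Every $k$-point design has some $j\ge1$ with $q(j\in e\,|\,0)\le(k-1)/n$.

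At $\theta=(M+\sqrt M)t(j)$, we have $p_\theta(j)\to1$ as $M\to\infty$, and the points other than $0$ and $j$ have mass $o(p_\theta(0))$. Predicting $t(j)^Tt(x)$ by $\mathbf 1[j\in e]$ shows that the fraction of information retained in direction $t(j)$ is at most $(k-1)/n+o(1)$.

## 3. A Common Coordinate for MLR Models

For an MLR model, let $\nu(x)=\sup_\theta p_\theta(x)$ be Shtarkov's envelope [6]. Represent the points of $\mathcal X$, in order, by adjacent half-open intervals of lengths $\nu(x)$ covering $[0,\Lambda)$. Functions on $\mathcal X$ become step functions of $s\in[0,\Lambda)$. Put

$$g_\theta=p_\theta/\nu,\quad F_\theta=g_\theta u_\theta,\quad U_\theta(s)=\int_s^\infty g_\theta,\quad L_\theta=1-U_\theta,\quad b_\theta(s)=\int_s^\infty F_\theta .$$

The rest of $\mathbb R$ represents a dummy point, where $g_\theta=u_\theta=0$. Thus $g_\theta$ is a probability density bounded by 1. We omit $\theta$ when it is fixed.

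**Lemma 2.** *For each $\theta$ there is a point $s_\theta$ with the following properties.*

*(a) On $[s_\theta,\infty)$, $g$ is non-increasing and $U\le g$. On $(-\infty,s_\theta)$, $g$ is non-decreasing and $L\le g$.*

*(b) If $s$ lies strictly between $s_\theta$ and $s'$, then $g(s')\le\exp(1-|s'-s|)\,g(s)$. Moreover, $\int_{|s-s_\theta|>v}g\le\exp(-v)$ for $v\geq0$.*

*(c) $|b|\le\sigma\sqrt{\min(U,L)}\le\sigma\sqrt g$.*

**Proof.** Let $\nu_1=\sup_{\tau\le\theta}p_\tau$ and $\nu_2=\sup_{\tau\ge\theta}p_\tau$. The ratio $\nu_1/p_\theta$ is non-increasing and $\nu_2/p_\theta$ is non-decreasing. Hence $\{\nu_2\ge\nu_1\}$ is an interval $[s_\theta,\Lambda)$, and $g$ has the stated monotonicity.

For $s\in[s_\theta,\Lambda)$ and $\tau\ge\theta$, the MLR property gives $U_\theta(s)/g_\theta(s)\le U_\tau(s)/g_\tau(s)\le1/g_\tau(s)$. Since $\sup_{\tau\ge\theta}g_\tau(s)=1$, we obtain $U\le g$. The other side is symmetric, so (a) holds.

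To the right of $s_\theta$ we have $U'=-g\le-U$, so $U(s+v)\le\exp(-v)U(s)$. Also $g(s+v)\le U(s+v-1)$ for $v\ge1$. These facts, their mirror images and (a) give (b). Part (c) follows from $\int F=0$ and the Cauchy–Schwarz inequality. □

A *cell* is an interval $J=[j/4,(j+1)/4)$ with $j\in\mathbb Z$. Write $d_J$ for its distance from $s_\theta$ and $\bar g_J=\sup_Jg$. By Lemma 2, $\bar g_J\le\exp(1-d_J)$.

## 4. Construction of Neighborhood Systems

### 4.1. Windows and Random Quadrature

We cover the line by overlapping windows and replace each window by a random measure with few atoms. Wide windows reveal little about $\theta$, but they need more atoms.

Fix $0<\delta\le1/3$ and step functions $r_+,r_-:\mathbb R\to[0,1]$ that do not depend on $\theta$. Define

$$\varphi(s)=\frac13\int_0^s(\sqrt\delta+r_++r_-).$$

This is an increasing, 1-Lipschitz bijection of $\mathbb R$. The image of each cell has length $|\varphi(J)|\ge\sqrt\delta/12$.

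**Proposition 1.** *Let $B\ge1/\delta$. Suppose that every cell $J$ satisfies the following two conditions.*

*(A) For all $\theta$, $\ \int_J\big(r_+|b+F|+r_-|b-F|\big)\lesssim\sqrt\delta\,\sigma\,\bar g_J^{1/4}$.*

*(B) For each measurable $w:J\to(0,1]$ and each $H\ge1$, there is a random non-negative measure $\xi$ on $J$ whose law does not depend on $\theta$, such that:*

- *it has $O(1+B|\varphi(J)|/H)$ atoms and total mass exactly $\int_Jw$;*
- *$\mathbb E\int f\,d\xi=\int_Jfw$ for every function $f$ on $\mathcal X$;*
- *$\mathbb V[\int F\,d\xi]\lesssim\delta H^2\sigma^2\exp(-d_J)$ for all $\theta$.*

*Then there is an $O(B)$-point design whose loss is $O(\delta)$ at every $\theta$.*

**Proof.** *The design.* Let $\psi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with $\exp(-|y|/8)/16$. Then $\psi(y)\asymp\exp(-|y|/8)$, $|\psi'|\le\psi/8$ and $\sum_{c\in\mathbb Z}\psi(y-c)=1$. Define the windows

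$$w_c(s)=\psi(\varphi(s)-c)+\tfrac13\big(r_+(s)-r_-(s)\big)\,\psi'(\varphi(s)-c),\qquad c\in\mathbb Z.\tag{3}$$

They satisfy $\sum_cw_c=1$ and $w_c\asymp\exp(-|\varphi-c|/8)$.

Put $R=16\log(1/\delta)$ and $y_{c,J}=\varphi(\min J)-c$. For a given $c$, call $J$ *active* if $|y_{c,J}|\le R$. Call it *inner* if $|y_{c,J}|\le R/2$, and *outer* otherwise.

On each active cell, independently, apply (B) to $w_c/\sup_Jw_c$ with $H=(1+|y_{c,J}|)^2$, and multiply the result by $\sup_Jw_c$. Let $\xi_c$ be the sum of these measures. There are $O(R/\sqrt\delta)=O(B)$ active cells, and $\sum_J|\varphi(J)|/H\lesssim\int(1+|y|)^{-2}dy=2$. Hence $\xi_c$ has $O(B)$ atoms.

Each realization of $\xi_c$ gives a weight on $\mathcal X$, namely the mass of the interval of $x$ divided by $\nu(x)$. The mass of the windows on inactive cells is assigned to weights supported on single points. Lemma 1(a) now yields an $O(B)$-point design.

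*The loss.* Fix $\theta$ and put

$$N_c=\int F\,d\xi_c,\qquad D_c=\int g\,d\xi_c,\qquad T_c=\int_{\text{outer cells}}gu^2w_c .$$

The decay of $\psi$ gives $\sum_cT_c\lesssim\exp(-R/16)\sigma^2=\delta\sigma^2$. The single-point weights contribute at most $\sum_cT_c$ to (2). It remains to show that $\sum_c\mathbb E[N_c^2/D_c]\lesssim\delta\sigma^2$.

Let $y_c=\varphi(s_\theta)-c$ and $\omega_c=\exp(-|y_c|/8)$. On a cell $J$,

$$\omega_c\exp(-d_J/8)\lesssim w_c\lesssim\omega_c\exp(d_J/8).\tag{4}$$

In particular, $\int gw_c\lesssim\omega_c$. Integration by parts, using $b'=-F$, gives

$$\int Fw_c=\frac13\int\big\{\sqrt\delta\,b+r_+(b+F)+r_-(b-F)\big\}\,\psi'(\varphi-c).$$

By (A), Lemma 2 and (4), it follows that

$$\Big|\int Fw_c\Big|\lesssim\sqrt\delta\,\sigma\,\omega_c\sum_J\exp(d_J/8-d_J/4)\lesssim\sqrt\delta\,\sigma\,\omega_c.\tag{5}$$

*Case 1: $|y_c|\le R-3$.* All cells meeting $[s_\theta-2,s_\theta+2]$ are active. Since $g$ has total variation at most 2, the sum of $\frac14\inf_Jg$ over these cells is at least $1-\exp(-2)-\frac12$. Cell masses are preserved, so $D_c\gtrsim\omega_c$ for every realization.

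By the Cauchy–Schwarz inequality, the integral of $Fw_c$ over inactive cells has square at most $T_c\int gw_c$. With (5), this gives $(\mathbb EN_c)^2\lesssim\delta\sigma^2\omega_c^2+\omega_cT_c$. Since $H\lesssim(1+|y_c|)^2(1+d_J)^2$, condition (B) and (4) give $\mathbb V[N_c]\lesssim\delta\sigma^2\omega_c^2(1+|y_c|)^4$. Therefore

$$\mathbb E[N_c^2/D_c]\lesssim\delta\sigma^2\omega_c(1+|y_c|)^4+T_c.\tag{6}$$

*Case 2: $|y_c|>R-3$.* Suppose that $y_c<-R+3$; the other side is symmetric. Define $s_*$ by $\varphi(s_*)-c=-R+4$. The interval $[s_*-1,s_*]$ lies to the right of $s_\theta$ and contains an active cell. Hence $D_c\gtrsim\exp(-R/8)g(s_*)$.

All inner cells lie to the right of $s_*+R/2-4$. By Lemma 2(b), their contribution to $D_c$ is $O(\exp(-R/2)g(s_*))$, and hence $O(\delta D_c)$. Apply the Cauchy–Schwarz inequality separately to the outer and inner parts of $N_c$, and take expectations. We obtain

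$$\mathbb E[N_c^2/D_c]\lesssim T_c+\delta\int gu^2w_c.\tag{7}$$

The right-hand sides of (6) and (7) sum over $c$ to $O(\delta\sigma^2)$. □

### 4.2. MLR Models

**Theorem 1.** *Every MLR model has, for each $k$, a $k$-point design with loss $O(k^{-2/3})$ at every $\theta$. The implied constant is absolute.*

**Proof.** Take $r_\pm=0$ and $B=\delta^{-3/2}$. Condition (A) is trivial. For (B), divide $J$ into $\lceil1/(\delta H)\rceil$ equal intervals $I$. In each, independently, put the mass $\int_Iw$ at one point drawn with density proportional to $w$. Then

$$\mathbb V\Big[\int F\,d\xi\Big]\le\sum_I|I|\int_IF^2\lesssim\delta H\,\bar g_J\,\sigma^2.\tag{8}$$

Apply Proposition 1 with $\delta$ a sufficiently large constant multiple of $k^{-2/3}$. Small $k$ are covered by $\lambda\le1$. □

### 4.3. Exponential Families

In an exponential family,

$$\log g_\theta=\inf_\tau\{(\theta-\tau)t+\log(Z_\tau/Z_\theta)\}$$

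is a concave function of $t$ that vanishes at $t=\mu_\theta$. The interval $[s_\theta,\Lambda)$ is the set where $t\ge\mu_\theta$. We introduce two further envelopes,

$$E_\pm(s)=\max\Big\{1,\ \sup_\theta F_\theta(s)^\pm/\sigma_\theta\Big\}.$$

They are finite because $\nu F_\theta^2\le\sigma_\theta^2$. They will determine where atoms are placed.

**Lemma 3.** *The functions $f_\pm=F^\pm/(\sigma E_\pm)$ are unimodal, and $\sup_Jf_\pm\lesssim\exp(-d_J/2)$.*

**Proof.** We treat $f_+$; the argument for $f_-$ is the same. On $\{t>\mu_\theta\}$, the function $F_\theta$ is log-concave in $t$. Each ratio

$$F_\tau^+/F_\theta\ \propto\ \exp((\tau-\theta)t)\,(t-\mu_\tau)^+/(t-\mu_\theta)$$

is monotone there. Hence $1/f_+$ is a supremum of quasi-convex functions on this set. Since $f_+=0$ elsewhere, $f_+$ is unimodal.

Clearly $f_+\le\min(1,F^+/\sigma)$. Let $s_\theta+2\le s'\le s<\Lambda$, so that $g(s')\le\exp(-1)$, and put $\alpha=u(s)/u(s')\ge1$. Concavity gives $g(s)\le g(s')^\alpha$, whence $F(s)\le\alpha\exp(1-\alpha)F(s')\le F(s')$. For $s\ge s_\theta+3$ we conclude that $F(s)\le\int_{s-1}^sF\le\sigma\sqrt{U(s-1)}$. Lemma 2(b) finishes the proof. □

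Where $E_\pm$ is large, a cell needs many atoms, so the windows must be short there. The next lemma shows that this is affordable. It relies on cancellation between $b$ and $F$, which is the purpose of the derivative term in (3).

**Lemma 4.** *Every cell $J$ contains sets $J_+$ and $J_-$, each a finite union of intervals not depending on $\theta$, such that for all $\theta$,*

$$\int_{J\setminus J_\pm}E_\pm\lesssim1,\qquad\int_{J_\pm}|b\pm F|\,E_\pm\lesssim\sigma\,\bar g_J^{1/4}.$$

The proof is in the Appendix.

**Theorem 2.** *Every one-parameter exponential family has, for each $k$, a $k$-point design with loss $O(1/k)$ at every $\theta\in\mathbb R$. The implied constant is absolute.*

**Proof.** On each cell, set $r_\pm=\min(1,\sqrt\delta E_\pm)\mathbf 1_{J_\pm}$, and take $B=1/\delta$. Lemma 4 gives (A).

For (B), let $\bar E=\min(\delta^{-1/2},E_++E_-)$. Lemma 4 gives

$$\int_J\bar E\lesssim1+\delta^{-1/2}\int_J(r_++r_-)\lesssim\delta^{-1/2}|\varphi(J)|.$$

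Divide $J$ into $\lceil|\varphi(J)|/(\delta H)\rceil$ intervals $I$ of equal $\bar E$-mass, so that $\int_I\bar E\lesssim\sqrt\delta H$. Split each $I$ into $I_1=I\cap\{\bar E=\delta^{-1/2}\}$ and $I_2=I\setminus I_1$. All choices below are independent.

The set $I_1$ has length $O(\delta H)$. We use one random atom there, as in Theorem 1. The total variance of these atoms obeys (8).

On $I_2$, choose one representative of each point of $\mathcal X$, including the dummy point, whose interval meets $I_2$. Consider the non-negative measures on these representatives that give $1$, $E_+$ and $E_-$ the same integrals as $w\,ds$ on $I_2$. They form a compact polytope whose vertices have at most three atoms. The measure induced by $w\,ds$ belongs to the polytope, so it is the mean of a random vertex $\xi_I$. Since $F^\pm=\sigma f_\pm E_\pm$, every realization satisfies

$$\Big|\int F^\pm d\xi_I-\int_{I_2}F^\pm w\Big|\le\sigma\operatorname{osc}_I(f_\pm)\int_{I_2}E_\pm\lesssim\sigma\sqrt\delta\,H\operatorname{osc}_I(f_\pm),$$

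where $\operatorname{osc}_I=\sup_I-\inf_I$. By Lemma 3, $\sum_I\operatorname{osc}_I(f_\pm)\le2\sup_Jf_\pm\lesssim\exp(-d_J/2)$.

Thus (B) holds with at most four atoms per interval. Apply Proposition 1 with $\delta$ a sufficiently large constant multiple of $1/k$, treating small $k$ as before. □

## 5. Efficiency Bounds

We now show that both rates are optimal. If $p$ is uniform on a set $S\ni x$ with $|S|\ge2$, and $u$ is the centered indicator of $x$, then (1) gives

$$\sum_e\frac{q(e|x)^2}{\sum_{x'\in S}q(e|x')}=\Big(1-\frac1{|S|}\Big)\lambda(p,u;q)+\frac1{|S|}.\tag{9}$$

### 5.1. Exponential Families

**Theorem 3.** *Let $\varepsilon_1=1$ and $\varepsilon_k=\varepsilon_{k-1}-\varepsilon_{k-1}^2/4$. Then $\mathcal L_{\exp}(k)\ge\varepsilon_k\ge3/(k+2)$, and $k\varepsilon_k\to4$.*

**Proof.** Let $w_1,\dots,w_n\ge0$ have at most $k$ non-zero terms, and let $W_j$ be the partial sums. We claim that

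$$\sum_jw_j^2/W_j\ge\varepsilon_kW_n.\tag{10}$$

This is clear for $k=1$. If the last non-zero term is $\alpha W_n$, induction bounds the sum below by $\{\alpha^2+\varepsilon_{k-1}(1-\alpha)\}W_n\ge\varepsilon_kW_n$.

Take $\mathcal X=\{1,\dots,n\}$, $h=1$, $t(x)=M^x$ and $\theta_j=-M^{-j-1/2}$ for $2\le j\le n$. As $M\to\infty$, the pair $(p_{\theta_j},M^{-j}u_{\theta_j})$ converges, in the sense of Lemma 1(b), to the uniform distribution on $\{1,\dots,j\}$ and the centered indicator of $j$. By compactness, some $k$-point design has loss at most $\mathcal L_{\exp}(k)$ for all these limits.

Sum (9) over $j$, noting that its left-hand side equals 1 for $j=1$. Then apply (10) to $w_j=q(e|j)$ for each $e$. We obtain

$$n\varepsilon_k\le n\mathcal L_{\exp}(k)+\sum_{j\le n}1/j.$$

Now let $n\to\infty$. The remaining assertions follow from $1/\varepsilon_k-1/\varepsilon_{k-1}=1/(4-\varepsilon_{k-1})$. □

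### 5.2. MLR Models

An MLR model can force neighborhoods to be both dense and wide in the same region.

**Theorem 4.** *For every $k$, $\mathcal L_{\rm mlr}(k)\ge k^{-2/3}/100$.*

**Proof.** Let $\mathcal X$ consist of consecutive blocks $B_0,\dots,B_n$ of $n$ integers each. For $1\le c\le n$, consider the following pairs $(S,v)$ of an interval and a non-decreasing function:

1. for each $x\in B_c$, the interval $S=[\min B_{c-1},x]$ with $v=\mathbf 1[\,\cdot\ge x]$;
2. the interval $S=B_{c-1}\cup B_c$ with $v=\mathbf 1[\,\cdot\ge\min B_c]$.

List them as $(S_i,v_i)$ so that both endpoints of $S_i$ are non-decreasing in $i$. Put $\ell_i(x)=-M\operatorname{dist}(x,S_i)+ix/M$. Then $\ell_{i+1}-\ell_i$ is strictly increasing in $x$. For $\theta=i+\alpha$ with $0\le\alpha\le1$, interpolate by

$$\partial_\theta\ell_\theta=\eta(1-\alpha)v_i+\eta\alpha v_{i+1}+6\alpha(1-\alpha)\{\ell_{i+1}-\ell_i-\eta(v_i+v_{i+1})/2\},$$

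and extend linearly at both ends. For small $\eta>0$, $p_\theta\propto\exp\ell_\theta$ is an MLR model. Its score at $\theta=i$ is proportional to the centered $v_i$, and $p_i$ becomes uniform on $S_i$ as $M\to\infty$. Hence some $k$-point design $q$ has loss at most $\mathcal L_{\rm mlr}(k)$ for all the limiting pairs.

Put $\delta=\mathcal L_{\rm mlr}(k)+1/n$, $k_c(e)=|e\cap B_c|$ and $a_c(e)=n^{-1}\sum_{x\in B_c}q(e|x)$. Each $a_c$ is a probability on neighborhoods. Pairs of the second kind give

$$\|\sqrt{a_c}-\sqrt{a_{c-1}}\|_2^2\le\sum_e\frac{(a_c-a_{c-1})^2}{a_c+a_{c-1}}\le2\delta.\tag{11}$$

For pairs of the first kind, average (9) over $x\in B_c$ and use $\sum_{x\in B_c}q(e|x)^2\ge n^2a_c^2/k_c$. This gives

$$\sum_e\frac{a_c^2}{k_c\,(a_c+a_{c-1})}\le\delta.$$

Let $Q=1/(32\delta)$. By the Cauchy–Schwarz inequality, $a_c(k_c\le Q)^2\le2Q\delta=1/16$. For $1\le c\le\sqrt Q$, which implies $c\le n$, inequality (11) then yields

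$$\sqrt{a_0(k_c\le Q)}\le\tfrac12+c\sqrt{2\delta}\le\tfrac34 .$$

Averaging $k\ge\sum_ck_c(e)$ under $a_0$, we find $k\ge\frac7{16}Q\lfloor\sqrt Q\rfloor$. Thus $Q\le(32k/7)^{2/3}$, and so $\delta\ge k^{-2/3}/100$. Let $n\to\infty$. □

### 5.3. Relation to Existing Works

The framework and the bound $1/G^I_\theta$ are due to Kanamori [3]. Drawing comparison points conditionally on the observation is also the principle of conditional noise-contrastive estimation [7].

The closest rates concern independent noise. Ma and Collins [4] bounded the excess asymptotic variance of the ranking estimator by $C/\sqrt K$, for $K$ noise points and a problem-dependent $C$. Singh, Tu and Sindhwani [5] obtained a sharper multiplicative bound when the noise equals the data distribution. The optimal noise distributions of [8] also depend on the true parameter. Example 1 shows that fixed independent noise admits no uniform guarantee, whereas Theorem 2 provides one.

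For a single known distribution, Wang and Li [9] determined the sharp covariance bound for unbiased sparsification that preserves given statistics. Preserving the score gives zero loss with two points at one value of a scalar parameter. The losses in Theorems 3 and 4 therefore come entirely from serving all parameter values at once.

Several of our tools are classical. Sampling from an envelope underlies sensitivity sampling [10], and overlapping windows appear in umbrella sampling [11]. Choosing a random vertex under moment constraints is the idea of balanced sampling [12]. The sequence $\sqrt{1-\varepsilon_k}$ satisfies Moser's recursion [13]. To our knowledge, the two minimax rates and the corrected windows (3) are new.

## 6. Conclusions

For a scalar parameter, neighborhoods of bounded size can be nearly efficient, uniformly over large classes of models and over all parameter values. The size needed for loss $\varepsilon$ has exact worst-case order $\varepsilon^{-1}$ in exponential families and $\varepsilon^{-3/2}$ in MLR models.

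These results concern information rather than total running time. Once the design is fixed, the estimator evaluates the unnormalized model at no more than $k$ points per observation. Computing the envelopes and sampling the design, however, may be as hard as normalizing the model. We have also not determined whether $k\,\mathcal L_{\exp}(k)$ converges; by Theorem 3, its lower limit is at least 4.

## Appendix. Proof of Lemma 4

Replacing $(t,\theta,s)$ by $(-t,-\theta,-s)$ exchanges the two signs, so we treat $E=E_+$. Write $\bar g=\bar g_J$ and $A=\{s\in J:E(s)>100\}$. If $A$ is empty, take $J_+=\emptyset$. Otherwise put $s_0=\min J-1/2$.

**Step 1: a common reference point.** For $s\in A$, choose $\tau$ with $F_\tau(s)/\sigma_\tau\ge\max(100,E(s)/2)$. Put $\gamma=g_\tau(s)$ and $\ell=u_\tau(s)$, so that $\gamma\ell\ge100\sigma_\tau$.

At a point of $[0,\Lambda)$ with $v=u_\tau\in[0,\ell]$, concavity gives $g_\tau\ge\gamma^{v/\ell}$. The log-concave function $v^2\gamma^{v/\ell}$ is at least $16\sigma_\tau^2\gamma^\gamma\ge8\sigma_\tau^2$ at $v=4\sigma_\tau$, and at least $10^4\sigma_\tau^2$ at $v=\ell$. Since $\int g_\tau u_\tau^2=\sigma_\tau^2$, the set $\{s'\le s:u_\tau(s')\ge4\sigma_\tau\}$ has length at most $1/8$.

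By Chebyshev's inequality and $g_\tau\le1$, the interval $\{s'\in[0,\Lambda):|u_\tau(s')|<4\sigma_\tau\}$ has length at least $15/16$. Its right endpoint lies in $[s-1/8,s]$, so it contains $s_0$.

Define $y=t-t(s_0)$ and $V(s)=\int_{s_0}^sy^2$. Since $|t(s_0)-\mu_\tau|<4\sigma_\tau$, we have

$$y(s)\ge\max(\ell/2,\,96\sigma_\tau),\qquad\mathbb E_\tau|y|\le5\sigma_\tau,\qquad V(s)\le34\sigma_\tau^2/\gamma.$$

Consequently, for almost every $s\in A$,

$$E(s)\lesssim y(s)/\sqrt{V(s)}.\tag{A1}$$

Put $\rho=\rho_\theta=\mathbb E_\theta[y]$. The mean of $y^+$ increases with $\theta$, and the mean of $y^-$ decreases. Comparing with $\tau$, we obtain, for all $s\in A$ and all $\theta$,

$$\mathbb E_\theta[y^+]\le\rho^++y(s)/10,\qquad\text{and}\qquad\mathbb E_\theta[y^-]\le y(s)/10\ \text{ if }\rho\ge y(s).\tag{A2}$$

**Step 2: dyadic scales.** Let $K_i=\{s\in J\cap[0,\Lambda):2^i\le y(s)<2^{i+1}\}$. By (A1), $E(s)\lesssim(s-\min K_i)^{-1/2}$ on $A\cap K_i$. For $S\subset A\cap K_i$ and $P=\int_Sg$, it follows that

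$$\int_SE\lesssim1,\qquad\int_Sg^{3/4}E\lesssim\bar g^{1/4}\sqrt P,\qquad\int_SgE\lesssim\bar g^{1/2}\sqrt P.\tag{A3}$$

For the second bound, split at $s-\min K_i=P/\bar g$. Use $g\le\bar g$ on the first part and Hölder's inequality with exponents $4/3$ and $4$ on the other. The third bound follows from the second.

Let $Y=\max_Ay$ and define

$$J_+=\{s\in A:y(s)\le Y/100\}.$$

The set $A\setminus J_+$ meets at most eight of the $K_i$. Hence $\int_{J\setminus J_+}E\lesssim1$, which is the first assertion.

Now fix $\theta$, so that $u=y-\rho$. Split $J_+$ into $A_1=J_+\cap\{y\ge\rho\}$ and $A_2=J_+\cap\{y<\rho\}$. Each is assumed non-empty when it is treated.

**Step 3: the part above the mean.** Let $y_*=\min_{A_1}y$. By (A2), $\mathbb E_\theta[y^+]\le1.1y_*$. Markov's inequality and Lemma 2(a) bound both $\int_{A_1\cap K_i}g$ and $U(s)$, for $s\in A_1\cap K_i$, by

$$\min(\bar g,\ 1.1y_*2^{-i})\lesssim(\bar g\,y_*2^{-i})^{1/2}.$$

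Use Lemma 2(c) and (A3), and sum over the $i$ with $2^{i+1}>y_*$. This gives

$$\int_{A_1}|b|E\lesssim\sigma\bar g^{1/4},\qquad\int_{A_1}gE\lesssim\bar g^{3/4}.\tag{A4}$$

To bound $\int_{A_1}FE$, write $u=\rho^-+v$ with $v=y-\rho^+$. If $\rho^->0$, then $u\ge\rho^-$ and $g\ge\bar g$ on $[s_0,\min J)$. Hence $(\rho^-)^2\bar g\le2\sigma^2$, and (A4) gives $\rho^-\int_{A_1}gE\lesssim\sigma\bar g^{1/4}$.

Next let $W(s)=\int_{s_0}^s(v^+)^2$, and consider $s\in A_1$ with $v(s)>0$. For $s_0\le s'\le s$, we have $v(s')^+/v(s)\le y(s')/y(s)$. Thus (A1) implies $vE\lesssim v^2/\sqrt W=2(\sqrt W)'$. Also $g(s)W(s)\le\sigma^2$, because $v^+\le u^+$ and $g$ is non-increasing where $u\ge0$. Therefore

$$\int_{A_1}gvE\lesssim\int_0^\infty\min(\bar g,\sigma^2/z^2)\,dz=2\sigma\bar g^{1/2}.$$

Together, these bounds give $\int_{A_1}|b+F|E\lesssim\sigma\bar g^{1/4}$.

**Step 4: the part below the mean.** Let $P_i=\int_{A_2\cap K_i}g$. We first show that

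$$\rho^2\sum_iP_i\lesssim\sigma^2.\tag{A5}$$

If $\rho\ge Y/50$, then $|u|\ge\rho/2$ on $A_2$, and (A5) follows. Otherwise, (A2) and Markov's inequality give $\Pr_\theta(y\ge Y)\le1.1/50$. The set $\{0<y<Y\}$ lies in $(s_0,\sup J)$, so it has probability at most $3/4$. Hence $\Pr_\theta(y\le0)\ge1/5$ and $\sigma^2\ge\rho^2/5$, which again gives (A5).

For $s\in A_2$, let $\hat\theta<\theta$ be the parameter with $\mu_{\hat\theta}=t(s)$. It exists because $t(s_0)<t(s)<\mu_\theta$. Put

$$\Delta=\theta-\hat\theta,\qquad a=U_{\hat\theta}(s),\qquad\beta=\mathbb E_{\hat\theta}[(t(s)-t)^+]=\mathbb E_{\hat\theta}[(t-t(s))^+].$$

By (A2), $\beta\le1.1y(s)$. Since $g_{\hat\theta}(s)=1$, we have

$$g(s')=g(s)\,g_{\hat\theta}(s')\exp\{\Delta(t(s')-t(s))\}.$$

Integrate this identity on either side of $s$. Using $1-z\le\exp(-z)\le1$ for $z\ge0$ on the left of $s$, and Jensen's inequality on the right, we obtain at the point $s$

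$$\mathbb E_\theta[(t(s)-t)^+]\le g\beta,\qquad0\le g-L\le g(a+\Delta\beta),\qquad1\ge U\ge ga\exp(\Delta\beta/a).$$

Hence $g-L\le ag\{1+\log(1/(ag))\}\lesssim(ag)^{3/4}$. From $b(s)=-\int_{-\infty}^sF$ we have the identity

$$b(s)+F(s)=\mathbb E_\theta[(t(s)-t)^+]+u(s)\{g(s)-L(s)\}.$$

As $|u|\le\rho$ on $A_2$, it follows that

$$|b+F|\lesssim gy+\rho\,(ag)^{3/4}\quad\text{on }A_2.\tag{A6}$$

It remains to bound $a$. For $s\in A_2\cap K_i$, (A2) gives $\mathbb E_{\hat\theta}[y^+]\lesssim2^i$. Points of $[0,\Lambda)$ to the right of $J$ have $y\ge Y$. By Markov's inequality and $g_{\hat\theta}\le1$,

$$a\lesssim\sum_{j\ge i}\min(|K_j|,2^{i-j})+\frac{2^i}Y\le\sum_{j\ge i}|K_j|^{2/3}2^{(i-j)/3}+\frac{2^i}Y=:a_i.$$

Since $\sum_j|K_j|\le1/4$, Minkowski's inequality gives $\sum_{2^i\le Y}a_i^{3/2}\lesssim1$. Combining (A6), (A3), the Cauchy–Schwarz inequality and (A5), we conclude that

$$\int_{A_2}|b+F|E\lesssim\bar g^{1/4}\sum_{2^i\le\min(\rho,Y)}\big(2^i+\rho a_i^{3/4}\big)\sqrt{P_i}\lesssim\bar g^{1/4}\rho\Big(\sum_iP_i\Big)^{1/2}\lesssim\sigma\bar g^{1/4}.$$

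With Step 3, this proves the second assertion. □
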